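# Which Priors Make ε-Exploring Thompson Sampling Minimax Optimal? A Sharp Answer for Variance-Based Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2023) proved that $\epsilon$-Exploring Thompson Sampling ($\epsilon$-TS) is minimax and asymptotically optimal for four reward families, each paired with a particular prior. We determine how far this guarantee extends among priors with density $f(\text{reward variance})$ in the natural parameter, where $f$ is nondecreasing. This class contains their four priors and the Jeffreys prior. Consider $K$ arms, horizon $T$, $\epsilon=1/K$, and one initial pull per arm. We prove that the regret is $O(\sqrt{KT})$ uniformly over all one-parameter exponential families on $[0,1]$ **if and only if**
$$\int_0^1\Big(\frac{f(v)}{v}\Big)^2dv<\infty\qquad\text{and}\qquad\inf_{0<v\le1}\frac{f(v)}{v^{3/2}}>0.$$
For $f(v)=v^\gamma$, the worst-case regret over these families has exact order $T$ for $0\le\gamma\le1/2$, $\sqrt{KT}$ for $1/2<\gamma\le3/2$, and $T(K/T)^{1/(2\gamma-1)}$ for $\gamma>3/2$. When the integral diverges, as it does for the Jeffreys prior, the regret can be arbitrarily close to linear on one fixed instance. When both conditions hold, $\epsilon$-TS is minimax and asymptotically optimal for every exponential family with variance at most one.

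## 1. Introduction

In a multi-armed bandit, an agent pulls an arm $A_t\in[K]$ in each round $t\in[T]$ and receives an independent reward with unknown mean $\mu_{A_t}$. Let arm 1 have the largest mean, and write $\Delta_i=\mu_1-\mu_i$. The regret is
$$R_\mu(T)=\mathbb E\sum_{t=1}^T\Delta_{A_t}.\tag{1.1}$$
For $T\ge K\ge2$, every algorithm has regret $\Omega(\sqrt{KT})$ on some Bernoulli instance (Auer et al., 2002). An algorithm attaining this order in the worst case is *minimax optimal*. It is *asymptotically optimal* if it matches the lower bound of Lai & Robbins (1985) on every instance:
$$\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.\tag{1.2}$$

**Worst-Case Analyses of Thompson Sampling.** In $\epsilon$-TS (Jin et al., 2023), each arm is represented by a posterior sample with probability $\epsilon$ and by its empirical mean otherwise. For Gaussian, Bernoulli, Poisson and Gamma rewards, Jin et al. obtain (1.2) and a worst-case bound of order $\sqrt{VKT\log(eK\epsilon)}+\sum_i\Delta_i$, where $V$ is a variance parameter. The earlier algorithm ExpTS$^+$ (Jin et al., 2022) has both optimality properties for all exponential families with bounded variance, but it samples from a specially designed distribution that is not a posterior.

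The four priors of Jin et al. (2023) have a common form: each is flat in the mean. Their proof compares the posterior density directly with the likelihood, and this form makes the comparison possible. We ask whether the guarantee holds for other families, and how much it depends on this prior.

**Our Approach.** In the natural parameter, a prior that is flat in the mean has density equal to the reward variance $v$. The Jeffreys prior has density $\sqrt v$. We study every nondecreasing density $f(v)$ and find exactly two ways in which it can fail. Our contributions are as follows.

- **Too little mass at small variance.** If $\inf_v f(v)/v^{3/2}=0$, then $\epsilon$-TS is not minimax optimal uniformly over families on $[0,1]$. For $f(v)=v^\gamma$ with $\gamma>3/2$, three-point families give the exact worst-case order at $\epsilon=1/K$. A single fixed family comes arbitrarily close to its exponent.
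- **Too much mass at small variance.** If $\int_0^1(f(v)/v)^2dv=\infty$, then the worst-case regret over these families is linear for every $\epsilon$.
- **There is no other obstruction.** Every remaining $f$ yields asymptotic optimality and regret $O(\sqrt{KT\log(eK\epsilon)})+\sum_i\Delta_i$ for $\epsilon\in[1/K,1]$. The constant is uniform over all exponential families with variance at most one.

**Notations.** We write $\hat\mu_{is}$ for the average of the first $s$ rewards of arm $i$, and $\mathrm{kl}(x,y)$ for the KL divergence between the family members with means $x$ and $y$. The relation $\asymp$ denotes equality up to constant factors.

### 1.1. Additional Related Work

Agrawal & Goyal (2017) proved near-minimax bounds for Thompson Sampling with Beta and Gaussian priors. For general exponential families, Korda et al. (2013) studied the asymptotic regret under the Jeffreys prior; see Remark 2.7. Baudry et al. (2023) analyze a variant of Thompson Sampling with means restricted to a finite range. KL-UCB$^{++}$ (Ménard & Garivier, 2017) and Exp-KL-MS (Qin et al., 2025) have worst-case guarantees for general families but do not sample a posterior. We know of no published minimax bound for exact posterior samples that covers all bounded-variance exponential families.

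Honda & Takemura (2014) and Lee et al. (2023) showed that the prior can destroy asymptotic optimality in two-parameter Gaussian and Pareto models. Our lower bounds use their basic mechanism, in which an unlucky start keeps the best arm from being sampled. Our examples have one parameter and bounded rewards, and they locate the boundary of minimax optimality.

## 2. ε-TS with Variance-Based Priors

### 2.1. The Algorithm

A nondegenerate probability measure $\nu$ on $\mathbb R$ generates the family
$$p_\theta(dx)=e^{\ell_x(\theta)}\nu(dx),\qquad \ell_x(\theta)=x\theta-b(\theta),\qquad b(\theta)=\log\int e^{x\theta}\nu(dx).$$
Its mean is $\mu(\theta)=b'(\theta)$ and its variance is $b''(\theta)$. We write $\theta(y)$ for the parameter with mean $y$, and set $\theta_i=\theta(\mu_i)$. The family is *admissible* if $b$ is finite on $\mathbb R$ and $b''\le1$. Every family on $[0,1]$ is admissible.

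Throughout, $f:(0,1]\to(0,\infty)$ is nondecreasing, and
$$\pi(d\theta)=f(b''(\theta))\,d\theta,\qquad I(f)=\int_0^1\Big(\frac{f(v)}v\Big)^2dv.$$
After $s$ rewards with average $x$, the posterior is proportional to $e^{s\ell_x(\theta)}\pi(d\theta)$.

**Algorithm 1** ($\epsilon$-TS with prior $\pi$)

1. Pull each arm once.
2. In each round $t>K$, form an index $a_i(t)$ independently for each arm. With probability $\epsilon$, draw $\theta$ from the arm's posterior and set $a_i(t)=\mu(\theta)$. Otherwise, set $a_i(t)$ to the arm's empirical mean.
3. Pull an arm with the largest index, breaking ties arbitrarily.

Step 1 is our only change to the algorithm of Jin et al. (2023). As in Korda et al. (2013), it allows $\pi$ to be improper. The posteriors are almost surely proper in all results below.

### 2.2. Upper and Lower Bounds

Assume $T\ge K\ge2$ throughout.

**Theorem 2.1.** *Suppose that $I(f)<\infty$ and $\inf_v f(v)/v^\gamma>0$ for some $\gamma\ge3/2$. There is a constant $C$, depending only on $f$ and $\gamma$, such that for every admissible family, every instance and every $\epsilon\in[1/K,1]$,*
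$$R_\mu(T)\le C\sqrt{KT\log(eK\epsilon)}+C\,T(\epsilon T)^{-1/(2\gamma-1)}+\sum_i\Delta_i.$$
*Moreover, (1.2) holds.*

For $\gamma=3/2$, the second term is $C\sqrt{T/\epsilon}\le C\sqrt{KT}$. The next two theorems show that both hypotheses are needed.

**Theorem 2.2.** *Suppose that $I(f)<\infty$. If $\epsilon\in(0,1]$ and $d\in(0,1/2]$ satisfy*
$$\epsilon T\,f(d^2)/d\le f(1/36)/300,\tag{2.1}$$
*then some instance in a family supported on $\{0,\frac12,\frac12+d\}$ has $R_\mu(T)\ge dT/200$.*

**Theorem 2.3.** *Suppose that $I(f)=\infty$, and let $\omega_T\in[0,1]$ be any sequence tending to zero. There is a family on $[0,1]$ in which the instance $\theta_1=1$, $\theta_2=\dots=\theta_K=0$ satisfies*
$$R_\mu(T)\ge c\,\omega_T T\qquad\text{for all }T\ge K\ge2\text{ and }\epsilon\in(0,1].$$
*Here $c>0$ is an absolute constant.*

The family in Theorem 2.2 depends on the horizon. For power priors, fixing the family changes the exponent by an arbitrarily small amount.

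**Theorem 2.4.** *Let $f(v)=v^\gamma$ with $\gamma>3/2$, and let $\nu=\mathrm{Beta}(1,\alpha)$ with $\alpha\in(0,1)$. For each $K$ and $\epsilon\in(0,1]$, there is $c>0$ such that $\sup_\mu R_\mu(T)\ge c\,T^{1-1/(2\gamma-1-\alpha)}$ for all large $T$.*

Let $W_f(K,T)$ be the supremum of the regret at $\epsilon=1/K$, taken over all families on $[0,1]$ with almost surely proper posteriors and over all their instances.

**Corollary 2.5.** *We have $W_f(K,T)=O(\sqrt{KT})$ if and only if $I(f)<\infty$ and $\inf_v f(v)/v^{3/2}>0$. For $f(v)=v^\gamma$, with constants depending only on $\gamma$,*
$$W_f(K,T)\asymp\begin{cases}T,&0\le\gamma\le1/2,\\ \sqrt{KT},&1/2<\gamma\le3/2,\\ T(K/T)^{1/(2\gamma-1)},&\gamma>3/2.\end{cases}$$

*Proof.* The upper bounds follow from $R_\mu(T)\le T$ and Theorem 2.1, since $\sum_i\Delta_i\le K\le\sqrt{KT}$. The lower bound $\sqrt{KT}$ holds for every algorithm. If $I(f)=\infty$, apply Theorem 2.3 to a sequence that equals one up to the given horizon.

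If $I(f)<\infty$ and the infimum is zero, then $f(d^2)/d^3\to0$ along some sequence $d\to0$. Fix $K$ and take the largest $T$ satisfying (2.1). Then $Td^2\to\infty$, so $W_f(K,T)/\sqrt{KT}\to\infty$ by Theorem 2.2.

For $\gamma>3/2$, use Theorem 2.2 with $d=(36^{-\gamma}/(300\epsilon T))^{1/(2\gamma-1)}\le1/2$. ∎

**Remark 2.6** (The flat prior). Take $f(v)=v$. Rescaling the rewards in Theorem 2.1 gives regret at most $C\sqrt{VKT\log(eK\epsilon)}+\sum_i\Delta_i$, with $C$ universal, whenever $b''\le V$ on $\mathbb R$. Exact posteriors therefore achieve the guarantees of ExpTS$^+$ on this whole class. The Poisson and Gamma families have unbounded variance, so the results of Jin et al. (2023) for those two families are not special cases of ours.

**Remark 2.7** (The Jeffreys prior). For $f(v)=\sqrt v$ and $\epsilon=1$, Algorithm 1 is the algorithm of Korda et al. (2013). Their Theorem 1 asserts asymptotic optimality for one-dimensional canonical exponential families. Theorem 2.3 shows that this statement needs further assumptions on the family. The Jeffreys prior fails narrowly: for $a\ge0$, the function $f(v)=\sqrt v/\log^a(e/v)$ passes both tests exactly when $a>1/2$.

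**Remark 2.8** (When less exploration hurts). For $f(v)=v^\gamma$ with $\gamma>3/2$, and $T$ large relative to $K$, Theorems 2.1 and 2.2 give worst-case order $T(\epsilon T)^{-1/(2\gamma-1)}$ for all $\epsilon\in[1/K,1]$. Reducing $\epsilon$ from $1$ to $1/K$ then *increases* the worst-case regret by a factor of order $K^{1/(2\gamma-1)}$.

## 3. Proof of the Upper Bound

Set $p=2\gamma-1\ge2$ and $n=\epsilon T$. In this section, $c$ and $C$ depend only on $f$ and $\gamma$. Lemmas 3.1–3.3 are proved in Appendix A, and the standard inequalities (B.1)–(B.4) are collected in Appendix B.

Generate all reward sequences in advance, and denote them by $\mathcal R$. Define the posterior odds
$$O_s(x,y)=\frac{\int_{\theta\le\theta(y)}e^{s\ell_x(\theta)}\pi(d\theta)}{\int_{\theta>\theta(y)}e^{s\ell_x(\theta)}\pi(d\theta)}.$$
Multiplying both integrals by $e^{-sx\theta(y)}$ shows that $O_s$ is nonincreasing in $x$. Let $G_{is}(y)$ be the probability, given $\mathcal R$, that an index formed from the first $s$ rewards of arm $i$ exceeds $y$. Then
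$$\frac1{G_{is}(y)}-1\le\begin{cases}O_s(\hat\mu_{is},y),&\hat\mu_{is}>y,\\ \big(1+O_s(\hat\mu_{is},y)\big)/\epsilon,&\hat\mu_{is}\le y.\end{cases}\tag{3.1}$$

Among the rounds $K<t\le T$, let $U(y)$ count those in which every index is at most $y$. Let $Q_i(y)$ count those in which arm $i$ is pulled with an index above $y$. After initialization, the expected number of pulls of a set $S$ of arms is at most
$$\underbrace{\mathbb E\,U(y)}_{I_1}+\underbrace{\sum_{i\in S}\mathbb E\,Q_i(y)}_{I_2}.\tag{3.2}$$

The first lemma is the counting argument of Agrawal & Goyal (2017). It requires only that the posteriors be proper.

**Lemma 3.1.** *For every arm $i$, we have $\mathbb E[U(y)\mid\mathcal R]\le H_i(y):=\sum_{s=1}^T(1/G_{is}(y)-1)$.*

The two hypotheses on $f$ enter through the next two lemmas. Define the Bhattacharyya distance
$$B(\theta,\theta')=\frac{b(\theta)+b(\theta')}2-b\Big(\frac{\theta+\theta'}2\Big).$$

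**Lemma 3.2.** *If $I(f)<\infty$, then $\pi([\theta,\theta'])\le C\sqrt{B(\theta,\theta')}$ for all $\theta<\theta'$, and the posteriors are almost surely proper. Moreover, for all $\theta'$, $s\ge1$ and $\lambda\ge0$,*
$$\int\min\{1,e^{\lambda-sB(\theta,\theta')}\}\,\pi(d\theta)\le C\sqrt{(1+\lambda)/s}.\tag{3.3}$$

For a given $\delta>0$, put $\phi_s(w)=\delta^{-p}w^{\gamma-1}s^{-1/2}e^{-sw}$.

**Lemma 3.3.** *Let $f$ satisfy the hypotheses of Theorem 2.1, and let $y$ and $y+2\delta$ be means in the family. There is $w\ge\delta^2$ such that, for all $s\ge1$ and all averages $x\ge y+3\delta$,*
$$\int_{\theta(y)}^{\theta(y+2\delta)}e^{s(\ell_x(\theta)-\ell_x(\theta(y)))}\pi(d\theta)\ge\frac c{\sqrt s\,\phi_s(w)},\qquad O_s(x,y)\le C\phi_s(w).\tag{3.4}$$
*Every $w\ge\delta^2$ satisfies*
$$\sum_{s\ge1}\phi_s(w)\sqrt{1+|\log(sw)|}\le C\delta^{-p},\qquad \phi_s(w)\le Ce^{-s\delta^2/2}\ \text{ for }s\ge\delta^{-2}.\tag{3.5}$$

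Negating the rewards gives a reflected form of (3.4). It applies when $x\le y-3\delta$, with the integral taken over $[\theta(y-2\delta),\theta(y)]$ and with $1/O_s$ in place of $O_s$.

### 3.1. Bounding Term $I_1$

**Lemma 3.4.** *If $y=\mu_1-6\delta$ is a mean in the family, then*
$$\mathbb E\,U(y)\le\frac C\epsilon\Big(\delta^{-2}+\delta^{-p}\sqrt{\log(e+n\delta^p)}\Big).$$

*Proof.* By Lemma 3.1, (3.1) and $U(y)\le T$,
$$\epsilon\,\mathbb E\,U(y)\le\sum_s\mathbb P(\hat\mu_{1s}\le y)+\mathbb E\min\Big\{n,\sum_sO_s(\hat\mu_{1s},y)\Big\}.$$
The first sum is at most $2\delta^{-2}$ by (B.1). In the second, the terms with $\hat\mu_{1s}\ge\mu_1-3\delta$ total at most $C\delta^{-p}$ by Lemma 3.3.

For the remaining terms, follow Jin et al. (2023) in dividing by the likelihood at the true parameter. That is, write both integrals in $O_s$ using
$$\Lambda_s(\theta)=\exp\big\{s\big(\ell_{\hat\mu_{1s}}(\theta)-\ell_{\hat\mu_{1s}}(\theta_1)\big)\big\}.$$
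The reflected form of (3.4), applied at the mean $\mu_1$, gives a deterministic $w\ge\delta^2$ such that
$$\int_{\theta>\theta(y)}\Lambda_s\,d\pi\ge\frac c{\sqrt s\,\phi_s(w)}\qquad\text{whenever }\hat\mu_{1s}\le\mu_1-3\delta.\tag{3.6}$$

To control the numerator, set $N=e+n\delta^p$ and $\lambda_s=2\log N+2|\log(sw)|$. Define
$$E=\{\Lambda_s(\theta)\le e^{\lambda_s}\text{ for all }s\ge1\text{ and }\theta\le\theta_1\}.$$
For $2^k\le s<2^{k+1}$, we have $\lambda_s/s\ge2^{-k}\big(\log(N/2)+|\log(2^kw)|\big)$. Hence (B.2) gives
$$\mathbb P(E^c)\le\frac2N\sum_{k\ge0}e^{-|\log(2^kw)|}\le\frac8N.$$
Thus $E^c$ contributes at most $8n/N\le8\delta^{-p}$.

On $E$, we have $\Lambda_s(\theta)\le e^{\lambda_s/2}\Lambda_s(\theta)^{1/2}$ for $\theta\le\theta_1$. Taking square roots of likelihood ratios is a standard device in posterior consistency (Walker, 2004). Since $\mathbb E\Lambda_s(\theta)=1$ and $\mathbb E\Lambda_s(\theta)^{1/2}=e^{-sB(\theta,\theta_1)}$, inequality (3.3) yields
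$$\mathbb E\Big[\mathbb 1_E\int_{\theta\le\theta(y)}\Lambda_s\,d\pi\Big]\le C\sqrt{\lambda_s/s}.$$
By (3.6) and (3.5), the remaining terms contribute at most $C\sum_s\phi_s(w)\sqrt{\lambda_s}\le C\delta^{-p}\sqrt{\log N}$. ∎

### 3.2. Bounding Term $I_2$

Let $\mu_i<z<y$ and $s_0>0$. Consider a pull counted by $Q_i(y)$, made when arm $i$ has $s$ rewards. Either $s<s_0$, or $\hat\mu_{is}>z$, or a posterior sample exceeded $y$ although $s\ge s_0$ and $\hat\mu_{is}\le z$. Each value of $s$ accounts for at most one pull. Thus (B.1) gives
$$\mathbb E\,Q_i(y)\le s_0+\frac2{(z-\mu_i)^2}+n\sup_{s\ge s_0}\frac1{O_s(z,y)}.\tag{3.7}$$

Suppose $\Delta_i\ge10\delta$. Take $y=\mu_1-6\delta$, $z=y-3\delta$ and $s_0=2\delta^{-2}\log(e+n\delta^2)$. By the reflected form of Lemma 3.3, the supremum is at most $Ce^{-s_0\delta^2/2}$. Therefore
$$\mathbb E\,Q_i(y)\le C\delta^{-2}\log(e+n\delta^2).\tag{3.8}$$

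**Proof of the Worst-Case Regret Bound.** Define
$$\Delta_0=\max\Big\{\sqrt{K\log(eK\epsilon)/T},\ n^{-1/p}\Big\}.$$
Initialization costs $\sum_i\Delta_i$, and arms with gap below $\Delta_0$ cost at most $T\Delta_0$. As in Jin et al. (2022; 2023), divide the other arms into groups $S_j=\{i:2^j\Delta_0\le\Delta_i<2^{j+1}\Delta_0\}$, $j\ge0$.

For a nonempty group, apply (3.2), Lemma 3.4 and (3.8) with $\delta_j=2^j\Delta_0/10$. Since $1/\epsilon\le K$, its regret is at most
$$C\epsilon^{-1}\delta_j^{1-p}\sqrt{\log(e+n\delta_j^p)}+CK\delta_j^{-1}\log(e+n\delta_j^2).$$
The powers of $\delta_j$ decay geometrically, while the logarithms grow at most linearly in $j$. Put $\xi=n\Delta_0^p\ge1$ and $\zeta=T\Delta_0^2/K\ge\log(eK\epsilon)$. The sum over $j$ is then at most
$$CT\Delta_0\left(\frac{\sqrt{\log(e+\xi)}}\xi+\frac{\log(e+K\epsilon\zeta)}\zeta\right)\le C'T\Delta_0.$$

**Proof of Asymptotic Optimality.** Fix a suboptimal arm $i$ and $\delta\le\Delta_i/10$. Take $y=\mu_1-6\delta$ and $z=\mu_i+\delta$. Lemma 3.4 gives $\mathbb E\,U(y)=O(\sqrt{\log T})$.

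The function $\ell_z$ decreases on $[\theta(z),\infty)$, so
$$\frac1{O_s(z,y)}\le\frac{e^{(s-1)\ell_z(\theta(y))}\int e^{\ell_z}d\pi}{e^{s\ell_z(\theta(z+\delta))}\,\pi([\theta(z),\theta(z+\delta)])}=O(e^{-sJ}),$$
where $J=\mathrm{kl}(z,y)-\mathrm{kl}(z,z+\delta)>0$. Taking $s_0=(\log T)/J$ in (3.7) gives $\mathbb E\,Q_i(y)\le(\log T)/J+O(1)$. Let $T\to\infty$ and then $\delta\to0$. Since $J\to\mathrm{kl}(\mu_i,\mu_1)$, this proves (1.2) and completes the proof of Theorem 2.1. ∎

## 4. Proofs of the Lower Bounds

All three constructions have $\mu_2=\dots=\mu_K=\mu_1-\Delta$.

**Lemma 4.1.** *For every threshold $y$,*
$$R_\mu(T)\ge\frac{\Delta T}4\,\mathbb P\Big(TG_{11}(y)\le\tfrac14,\ H_2(y)\le\tfrac14\Big).$$

*Proof.* At a second pull of arm 1, either its index exceeds $y$ or every index is at most $y$. Apply Lemma 3.1 *to arm 2*. Given $\mathcal R$, a second pull then has probability at most $TG_{11}(y)+H_2(y)$. If there is no second pull, the regret is $\Delta(T-1)\ge\Delta T/2$. ∎

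### 4.1. Proof of Theorem 2.2

Let $\nu$ give weights proportional to $1,1,e^{-L}$ to the points $0,\frac12,\frac12+d$. We take $L$ sufficiently large after fixing all other quantities.

As $\theta$ increases, mass first moves from $0$ to $\frac12$, and much later from $\frac12$ to $\frac12+d$. We place the arms in the second transition, which has little prior mass. A reward of $\frac12$ is compatible with both transitions.

Write $u=\theta d-L$, $q=e^u/(1+e^u)$ and $r=p_\theta(\{0\})$. The three probabilities are $r$, $(1-r)(1-q)$ and $(1-r)q$. For $u\ge-L/2$, we have $r\le e^{-L/2}$.

Give arm 1 the value $u=\log3$, and give the other arms $u=0$. Then $\Delta\to d/4$ as $L\to\infty$. Let $y$ be the mean at $u=-24$, so that $\frac12<y<\frac12+\frac d4$.

Let $E$ be the event that:

- the first reward of arm 1 is $\frac12$;
- for every $s\le T$, the first $s$ rewards of arm 2 contain no zero and at least $s/4$ copies of $\frac12+d$.

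Conditionally on there being no zero, apply (B.3) to the indicators of the reward $\frac12$. This gives $\mathbb P(E)\ge\frac14\cdot\frac13-o(1)$. We now work on $E$.

**Arm 1.** For $u>-24$, the variance is at most $\mathbb E(X-\frac12-\frac d2)^2\le r+d^2/4\le d^2$. The likelihood of $\frac12$ is at most $\min\{1,e^{-u}\}$. Hence this region has unnormalized posterior mass at most $25f(d^2)/d$.

For $\theta\in[0,1]$, both $0$ and $\frac12$ have probability at least $1/3$. The variance is at least $1/36$ by (B.4), so this region has mass at least $f(1/36)/3$. The empirical mean of arm 1 is below $y$. Therefore (2.1) gives
$$TG_{11}(y)\le\frac{75\,\epsilon Tf(d^2)}{d\,f(1/36)}\le\frac14.$$

**Arm 2.** For $u\in[0,1]$, the likelihood of its first $s$ rewards is at least $4^{-s}$, and the variance is at least $(1-r)^2q(1-q)d^2\ge d^2/8$. For $u\le-24$, the likelihood is at most $e^{us/4}\le e^{-3s}e^{u/8}$. Thus
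$$O_s(\hat\mu_{2s},y)\le(4e^{-3})^s\int_{-\infty}^{-24}e^{u/8}\,\frac{f(b''((u+L)/d))}{f(d^2/8)}\,du.$$
On $[-L/2,-24]$, the variance is at most $r/4+d^2q\le d^2/8$, so this part of the integral is at most $8e^{-3}<1/2$. The rest is at most $8e^{-L/16}f(1)/f(d^2/8)$, which tends to zero. Hence $O_s(\hat\mu_{2s},y)\le5^{-s}$.

Since $\hat\mu_{2s}>y$, inequality (3.1) gives $H_2(y)\le1/4$. Lemma 4.1 now yields $R_\mu(T)\ge(1-o(1))\,dT/192$, which is at least $dT/200$ for large $L$. ∎

### 4.2. Proof of Theorem 2.3

The following lemma is a converse to Lemma 3.2. It creates arbitrarily large prior mass from a small amount of reward probability.

**Lemma 4.2.** *Suppose $I(f)=\infty$. For any $a,\eta\in(0,1/2]$ and $M>0$, there are $a'\in(0,a/2]$ and a finitely supported probability measure $\rho$ on $(a',a]$ with the following property. If $\nu$ is a probability measure on $[0,1]$ with $\nu\ge\eta\rho$ and $\nu([0,a'])\ge\eta$, then $\pi([-1/a',0])\ge M$.*

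*Proof.* Put $\kappa=\eta^2/(64e^2)$ and $c_k=2^kf(\kappa4^{-k})$. Monotonicity of $f$ and $I(f)=\infty$ imply $\sum_kc_k^2=\infty$. Choose $k_0$ with $2^{-k_0}\le a$, and then $k_1$ with
$$S:=\Big(\sum_{k=k_0}^{k_1}c_k^2\Big)^{1/2}\ge M.$$
Set $u_{k_0-1}=1/a$ and $u_k=u_{k-1}+2^kc_k/S$ for $k_0\le k\le k_1$. Then
$$2^{-k}u_k=\frac{2^{-k}}a+\sum_{j=k_0}^k2^{j-k}\frac{c_j}S.$$
As sequences in $k$, both terms have $\ell^2$ norm at most 2, the second by Young's convolution inequality. Hence $\sum_{k=k_0}^{k_1}4^{-k}u_k^2\le16$.

Let $\rho$ give the points $1/u_k$, $k_0\le k\le k_1$, masses proportional to $4^{-k}u_k^2$. Set $a'=1/(2u_{k_1})$.

For $\theta\in[-u_k,0]$, we have $b(\theta)\le0$. Therefore
$$p_\theta(\{1/u_k\})\ge\frac{\eta\,4^{-k}u_k^2}{16e},\qquad p_\theta([0,a'])\ge\frac\eta e.$$
These two sets are at distance at least $1/(2u_k)$, so (B.4) gives $b''(\theta)\ge\kappa4^{-k}$. Consequently,
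$$\pi([-1/a',0])\ge\sum_{k=k_0}^{k_1}(u_k-u_{k-1})f(\kappa4^{-k})=S\ge M.\qquad∎$$

**The family.** Choose $D\ge8$, depending only on $f$, such that
$$\frac{8f(1)}{f(1/250)}\sum_{s\ge1}\big(2e^{1-D/8}\big)^s\le\frac14.\tag{4.1}$$
Put $C_0=f(1)(De^D+8)$ and $a_1=e^{-D}/4$. Choose $N_m\ge m$ so that $\omega_T\le2^{-m}$ for all $T>N_m$.

For $m=1,2,\dots$, apply Lemma 4.2 with $a=a_m$, $\eta=2^{-m-1}$ and $M=4eC_0N_m$. Call the resulting objects $a_{m+1}$ and $\rho_m$. Define
$$\nu=\tfrac12\,\mathrm{Unif}[\tfrac12,1]+\sum_{m\ge1}2^{-m-1}\rho_m.$$
Then $\nu([0,a_{m+1}])=2^{-m-1}$, so the conclusion of Lemma 4.2 holds for every $m$. Almost surely, all empirical means lie in $(0,1)$, the interior of the convex hull of the support. Their likelihoods decay exponentially in $|\theta|$, so all posteriors are proper.

For $\theta\in[0,1]$, we have $p_\theta\ge\nu/e$. Applying (B.4) to $[0,\frac18]$ and $[\frac12,1]$ gives $b''(\theta)\ge1/250$. In particular, $\Delta\ge1/250$. The threshold $y=\mu(-D)$ satisfies
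$$a_1\le\tfrac12p_{-D}([\tfrac12,1])\le y\le\tfrac18+e^{-3D/8}<\tfrac14.$$

**Arm 2.** Its mean is at least $3/8$. By (B.3) applied to $1-X$, with probability at least $1/6$ we have $\hat\mu_{2s}\ge1/4$ for all $s$.

For $x\ge1/4$, we have $e^{\ell_x(\theta)}\le2e^{\theta/8}$ when $\theta\le0$, and $e^{\ell_x(\theta)}\ge e^{-1}$ when $\theta\in[0,1]$. Thus $O_s(x,y)$ is at most the $s$-th term on the left of (4.1). By (3.1), $H_2(y)\le1/4$ on this event.

**Arm 1.** Let $m$ be the least index with $T\le N_m$, so that $\omega_T\le2^{1-m}$. With probability at least $2^{-m-1}/e$, the first reward $x$ of arm 1 is at most $a_{m+1}\le y$.

In that case $e^{\ell_x}\ge e^{-1}$ on $[-1/a_{m+1},0]$, so $\int e^{\ell_x}d\pi\ge4C_0N_m$. On the other hand, $e^{\ell_x(\theta)}\le e^D$ on $[-D,0]$, and $e^{\ell_x(\theta)}\le2e^{-\theta/4}$ on $[0,\infty)$. Hence $\int_{\theta>-D}e^{\ell_x}d\pi\le C_0$, and $TG_{11}(y)\le1/4$.

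The two events are independent. Lemma 4.1 gives
$$R_\mu(T)\ge\frac T{1000}\cdot\frac16\cdot\frac{2^{-m-1}}e\ge\frac{\omega_TT}{24000\,e}.\qquad∎$$

### 4.3. Proof of Theorem 2.4

Work with the loss $Y=1-X$, and put $Z(\theta)=\alpha\int_0^1e^{-\theta z}z^{\alpha-1}dz$. The likelihood of $s$ losses with average $\bar Y$ is $(e^{-\theta\bar Y}/Z(\theta))^s$.

Rescaling the integration variable shows that, as $\theta\to\infty$, the variable $\theta Y$ converges to $\mathrm{Gamma}(\alpha,1)$, together with its first two moments. It also gives $Z(\theta)\asymp(1+\theta)^{-\alpha}$ for $\theta\ge0$. In particular, $1-\mu(\theta)\sim\alpha/\theta$, and the prior density is $\asymp(1+\theta)^{-2\gamma}$ for $\theta\ge0$.

For large $u$, take $\theta_1=2u$ and $\theta_2=\dots=\theta_K=u$, so that $\Delta\sim\alpha/(2u)$. Let $y=\mu(u/D)$, where $D\ge4/\alpha$ is a constant chosen below.

Let $E$ be the event that $\hat\mu_{11}\le y$ and that all average losses of arm 2 are at most $2/u$. The first condition has limiting probability $\mathbb P(\mathrm{Gamma}(\alpha,1)\ge2\alpha D)>0$. The second has probability at least $1/2$ by (B.3). Hence $\mathbb P(E)$ is bounded away from zero. We work on $E$, where $\hat\mu_{2s}>y$ for all $s$.

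**Arm 1.** The interval $[0,1]$ has unnormalized posterior mass bounded away from zero. Therefore
$$G_{11}(y)\le C\int_{u/D}^\infty\theta^{\alpha-2\gamma}d\theta= C_1u^{-(2\gamma-1-\alpha)}.$$
Choose $u=(4C_1T)^{1/(2\gamma-1-\alpha)}$, so that $TG_{11}(y)\le1/4$.

**Arm 2.** Let $s\ge m:=\lceil4\gamma/\alpha\rceil$. In this paragraph, constants depend only on $\alpha$ and $\gamma$.

- The interval $[u,2u]$ has unnormalized posterior mass at least $c^su^{s\alpha-2\gamma+1}$.
- The interval $[0,u/D]$ has mass at most $C^s(2u/D)^{s\alpha-2\gamma+1}$.
- The half-line $\theta<0$ has mass at most $C^s$, because $Z(\theta)\ge ce^{|\theta|/2}$ there and $\bar Y\le1/4$.

It follows that $O_s(\hat\mu_{2s},y)\le(CD^{-\alpha/2})^s$. Fix $D$ so that these bounds sum to at most $1/4$.

**The first rounds.** The posterior after a single reward of 1 is proper, since $\alpha-2\gamma<-1$. By monotonicity in the empirical mean, every posterior based on one reward gives $\{\theta\le1\}$ probability at least some $c>0$. For $s<m$, comparison with the empirical mean $3/4$ likewise shows that the posterior of arm 2 gives $\{\theta>1\}$ probability at least $c$. Thus arm 2 wins the first $m-1$ rounds after initialization with probability at least $(c\epsilon)^{K(m-1)}$.

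From then on, the proof of Lemma 4.1 applies with only the terms $s\ge m$ of $H_2(y)$. With conditional probability at least $1/2$, arm 1 is not pulled again. Hence $R_\mu(T)\ge c'T/u$, where $c'>0$ does not depend on $T$. ∎

## 5. Conclusion

Among priors whose density is a nondecreasing function of the variance, two explicit conditions decide whether $(1/K)$-TS is minimax optimal uniformly over exponential families on $[0,1]$. For power priors they give the range $1/2<\gamma\le3/2$. The flat prior used by Jin et al. (2023) lies at the center of this range, and the Jeffreys prior lies at its excluded endpoint. We have not characterized arbitrary priors or families with unbounded variance.

## A. Proof of Supporting Lemmas

### A.1. Proof of Lemma 3.1

Condition on $\mathcal R$ and fix $s$. Consider the rounds in which arm $i$ has $s$ rewards and all other indices are at most $y$. Given the past and the other indices, the index of arm $i$ exceeds $y$ with probability $G_{is}(y)$. When it does, arm $i$ is pulled, and no further such round occurs.

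The expected number of failures is therefore at most $1/G_{is}(y)-1$. Every round counted by $U(y)$ is a failure for some $s$, which proves the claim. The same argument applies conditionally on any initial history, summing only over the values of $s$ that the arm has not yet passed. ∎

### A.2. Proof of Lemma 3.2

Let $\tau(\xi)$ be the distance from $\xi\in[\theta,\theta']$ to the nearer endpoint. Integration by parts gives
$$B(\theta,\theta')=\frac12\int_\theta^{\theta'}\tau(\xi)b''(\xi)\,d\xi.$$
For $k\ge0$, let $m_k$ be the Lebesgue measure of $\{\xi\in[\theta,\theta']:4^{-k-1}<b''(\xi)\le4^{-k}\}$. The integral of $\tau$ over any set of measure $m_k$ is at least $m_k^2/4$. Hence $\sum_k4^{-k}m_k^2\le32B(\theta,\theta')$. By Cauchy–Schwarz,
$$\pi([\theta,\theta'])\le\sum_kf(4^{-k})m_k\le\Big(\sum_k4^kf(4^{-k})^2\Big)^{1/2}\sqrt{32B(\theta,\theta')}.$$
The series converges because $f$ is monotone and $I(f)<\infty$.

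To prove (3.3), change variables on each side of $\theta'$ to the prior mass $m$ between $\theta$ and $\theta'$. The integral is at most
$$2\int_0^\infty\min\{1,e^{\lambda-csm^2}\}\,dm\le C\sqrt{(1+\lambda)/s}.$$

For properness, use the identity
$$\ell_x(\theta)-\ell_x(\theta')=2\Big[\ell_x\Big(\frac{\theta+\theta'}2\Big)-\ell_x(\theta')\Big]-2B(\theta,\theta').\tag{A.1}$$
Almost surely, an empirical mean $x$ is either a mean in the family or an endpoint of the support carrying an atom. In the first case $\ell_x$ has a maximum, and in the second $e^{\ell_x}\le1/\nu(\{x\})$. The bracket in (A.1) is thus bounded above, and (3.3) shows that $e^{s\ell_x}$ is $\pi$-integrable. ∎

### A.3. Proof of Lemma 3.3

Write $t_j=\theta(y+j\delta)$ for $j=0,1,2$. Put $h=t_1-t_0$ and $w=\delta h$. Since $b''\le1$, we have $h\ge\delta$ and $w\ge\delta^2$.

On $[t_0,t_2]$, we have $\ell_x'\ge\delta$. The integral in (3.4) is therefore at least a constant times
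$$\int_{t_0}^{t_2}e^{s\delta(\theta-t_0)}b''(\theta)^\gamma\,d\theta.\tag{A.2}$$
If $sw\le1$, Jensen's inequality on $[t_0,t_1]$ shows that (A.2) is at least $\delta^\gamma h^{1-\gamma}$. If $sw>1$, Hölder's inequality gives
$$\delta=\int_{t_1}^{t_2}b''\le\Big(\int_{t_1}^{t_2}e^{s\delta(\theta-t_1)}b''(\theta)^\gamma d\theta\Big)^{1/\gamma}\Big(\frac{\gamma-1}{s\delta}\Big)^{1-1/\gamma},$$
and $s\delta>1/h$. In both cases, (A.2) is at least
$$c\,\delta^\gamma h^{1-\gamma}e^{sw}=c\,\delta^pw^{1-\gamma}e^{sw}=\frac c{\sqrt s\,\phi_s(w)}.$$

The function $\ell_x$ increases on $(-\infty,t_0]$. Hence (A.1) gives $\ell_x(\theta)-\ell_x(t_0)\le-2B(\theta,t_0)$ there. By (3.3), the numerator of $O_s(x,y)$, divided by $e^{s\ell_x(t_0)}$, is at most $C/\sqrt s$. This proves (3.4).

For the first part of (3.5), note that
$$\phi_s(w)\sqrt{1+|\log(sw)|}\le C\delta^{-p}\big(w^{\gamma-3/2}e^{-w/2}\big)\cdot w\,(sw)^{-3/4}e^{-sw/4}.$$
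The factor in the large parentheses is bounded because $\gamma\ge3/2$. The sum over $s$ of the last factor is at most $\int_0^\infty t^{-3/4}e^{-t/4}dt<\infty$.

Finally, if $s\delta^2\ge1$, then
$$\phi_s(w)=(w/\delta^2)^{\gamma-1}(s\delta^2)^{-1/2}e^{-sw}\le(sw)^{\gamma-1}e^{-sw}\le Ce^{-s\delta^2/2}.\qquad∎$$

## B. Some Useful Inequalities

Since $b''\le1$, the rewards are 1-sub-Gaussian. Thus, for either choice of sign,
$$\sum_{s\ge1}\mathbb P\big(\pm(\hat\mu_{is}-\mu_i)\ge\delta\big)\le\sum_{s\ge1}e^{-s\delta^2/2}\le\frac2{\delta^2}.\tag{B.1}$$

For $m\ge1$ and $z>0$, the likelihood ratios of Section 3.1 satisfy
$$\mathbb P\big(\exists s\ge m,\ \exists\theta\le\theta_1:\Lambda_s(\theta)>e^{sz}\big)\le e^{-mz}.\tag{B.2}$$
This is a form of the maximal inequality used by Ménard & Garivier (2017). For a fixed $\theta<\theta_1$, it follows from Ville's inequality. The condition $\Lambda_s(\theta)>e^{sz}$ says that $\hat\mu_{1s}$ lies below a threshold that does not depend on $s$. The events for different $\theta$ are therefore nested, and their union obeys the same bound.

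For averages $\bar Y_s$ of i.i.d. nonnegative variables, Doob's inequality for reverse martingales gives
$$\mathbb P\Big(\sup_s\bar Y_s>a\Big)\le\frac{\mathbb EY_1}a.\tag{B.3}$$

For disjoint sets $S$ and $S'$, the identity $\mathrm{Var}(X)=\frac12\mathbb E(X-X')^2$, with $X'$ an independent copy of $X$, gives
$$\mathrm{Var}(X)\ge\mathbb P(X\in S)\,\mathbb P(X\in S')\,\mathrm{dist}(S,S')^2.\tag{B.4}$$
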